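# A sharp accuracy threshold for predicting the limit of the viscosity relaxed-extragradient method on linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity relaxed-extragradient method of Ceng and Yao converges to some common solution of a monotone variational inequality and a fixed point problem. We study how well that solution can be located from the data. We take linear mappings on a polyhedral cone in a Euclidean space, a multiple of the identity as the contraction, and step sizes tending to $\lambda$, where $\lambda$ and the Lipschitz bound $k$ are rational. The critical relative error is
$$\theta=\sqrt{1-\sqrt{1-\lambda^2k^2}}.$$
Every relative error below $\theta$ requires exponential time, already in a fixed dimension. This lower bound is unconditional. Suppose also that the parameter sequences are computable in polynomial time. Then every relative error above $\theta$ is attainable in polynomial space, while a positive relative error below $\theta$ is attainable in polynomial space if and only if PSPACE = EXP.

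## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto $C$. We are given a monotone $k$-Lipschitz mapping $A:C\to H$ and a nonexpansive mapping $S:C\to C$. The set of common solutions is
$$\Omega=F(S)\cap VI(C,A)=\{u\in C:\ Su=u,\ \langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$

Korpelevich [11] introduced the extragradient method for $VI(C,A)$. Nadezhkina and Takahashi [13] combined it with an averaged step of $S$ and obtained weak convergence to a point of $\Omega$. Zeng and Yao [17] added an anchor term with nonsummable weights. Under an asymptotic regularity assumption, they identified the limit as $P_\Omega x_0$. Ceng and Yao [3] then considered, for a contraction $f:C\to C$, the scheme
$$\begin{cases}y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\ t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n.\end{cases}\tag{1.1}$$
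Here $x_0\in C$, $\lambda_n,\mu_n\in(0,1]$, $\alpha_n\ge0$, and

(i) $\alpha_n+\beta_n\le\tau<1$;

(ii) $\sum\alpha_n<\infty$ and $\beta_n\ge\sigma>0$;

(iii) $\mu_n\to1$;

(iv) $\lambda_n\in[a,b]\subset(0,1/k)$.

**Theorem 1.1** [3, Theorem 3.1]. *If $\Omega\neq\emptyset$ and (i)–(iv) hold, then $\{x_n\}$ and $\{y_n\}$ have a common weak limit $u\in\Omega$.*

Unlike the theorem of [17], this does not say which solution is reached. We determine how far it can be supplemented by an effective description of $u$.

Fix parameter sequences satisfying (i)–(iv). Our standing assumptions are that $\lambda_n\to\lambda$, that $f=\alpha I$ with $0\le\alpha<1$, and that $k,\lambda,\alpha$ are rational. Put
$$\kappa=\lambda k,\qquad\theta=\sqrt{1-\sqrt{1-\kappa^2}},\qquad\Pi=\prod_{n\ge0}\bigl(1-(1-\alpha)\alpha_n\bigr)>0.$$

**Definition 1.1.** A *linear instance* consists of the following rational data in a Euclidean coordinate space:

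- a polyhedral cone $C$, given by inequalities;
- a monotone matrix $A$ with $\|A\|\le k$;
- a matrix $S$ with $\|S\|\le1$ and $S(C)\subset C$;
- a nonzero point $x_0\in C$.

Its binary length is denoted by $L$. An *$r$-predictor* is a deterministic algorithm that returns, for each linear instance, a rational vector $\hat u$ with
$$\|\hat u-u\|\le r\,\Pi\,\|x_0\|.$$

We always have $0\in\Omega$ and $\|u\|\le\Pi\|x_0\|$, so returning $0$ gives a $1$-predictor. We call the parameters *efficient* if their $n$-th terms can be computed within $2^{-p}$ in time polynomial in $p+\log(n+2)$.

**Theorem 1.2.** *Under the standing assumptions the following hold.*

(a) *If $0<r<\theta$, there are a dimension and a constant $c>0$ such that no $r$-predictor runs in time $O(2^{cL})$, even on the instances of that dimension.*

(b) *If the parameters are efficient and $r>\theta$, there is an $r$-predictor working in polynomial space.*

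(c) *If the parameters are efficient and $0<r<\theta$, there is an $r$-predictor working in polynomial space if and only if* PSPACE = EXP.

A common solution of a linear instance is trivial to find, so the difficulty lies entirely in the selection. The closest precedents known to us concern other algorithms. Goldberg, Papadimitriou and Savani [5] proved PSPACE-completeness for the equilibria reached by the Lemke–Howson algorithm. Fearnley and Savani [4] did so for the solution reached by the simplex method with Dantzig's rule. Such results exclude polynomial time only if P ≠ PSPACE. Part (a) needs no such hypothesis, and parts (b) and (c) locate the accuracy at which the problem leaves polynomial space, unless PSPACE = EXP.

The lower bound exploits the fact that an extragradient step can increase distances; for this phenomenon see Gorbunov, Loizou and Gidel [6]. We also use the piecewise affine coding of machines [10, 16], Branicky's two-register simulation of an iteration by a differential equation [2], and advice arguments from [1, 8]. The main new ingredients are a variance inequality for the extragradient step (Lemma 3.1) and a construction that asymptotically attains it (Theorem 3.2).

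## 2. Preliminaries

From now on we consider only linear instances. Constants may depend on the fixed parameter sequences. We write $\nu_n=1-\mu_n$, and $v_+$ denotes the coordinatewise positive part of $v$.

The implicit equations in (1.1) are fixed point equations for contractions with constant at most $bk$. Hence $y_n$ and $t_n$ are uniquely determined, positively homogeneous and uniformly Lipschitz functions of $x_n$. After division of the $n$-th iterates by $\prod_{j<n}(1-(1-\alpha)\alpha_j)$, the last line of (1.1) becomes
$$x_{n+1}=G_nx_n:=(1-\gamma_n)x_n+\gamma_nSt_n,\qquad\gamma_n=\frac{\alpha\alpha_n+\beta_n}{1-(1-\alpha)\alpha_n}\in[\sigma,\tau].\tag{2.1}$$
**In the rest of the paper $x_n,y_n,t_n$ denote these normalized sequences.** If $x_\infty$ is their limit, then $u=\Pi x_\infty$.

For a single step we drop the index and put $B=\lambda_nA$, $d=x-y$ and $e=t-y$. There are vectors $p\in N_C(y)$ and $m\in N_C(t)$ in the normal cones such that
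$$d=By+\mu Bd+p,\qquad d-e=By+\nu Bt+m.\tag{2.2}$$
The next lemma is a form of the basic estimate in [3, 11].

**Lemma 2.1.** *Put $D=\|d-e\|^2+2\langle By,e\rangle$. For every $q\in\Omega$,*
$$\|x-q\|^2-\|t-q\|^2\ge D\ge\|d\|^2+\|e\|^2-2\mu\langle Bd,e\rangle\ge(1-bk)(\|d\|^2+\|e\|^2).$$

*Proof.* The left side equals $\|d-e\|^2+2\langle d-e,t-q\rangle$. The products $\langle By,y-q\rangle$, $\langle Bt,t-q\rangle$ and $\langle m,t-q\rangle$ are nonnegative, so (2.2) gives the first inequality. For the second, substitute $By=d-\mu Bd-p$ and use $\langle p,e\rangle\le0$. The third follows from $\|B\|\le bk$. ∎

In particular, $\|x_n-q\|$ is nonincreasing for every $q\in\Omega$.

We use Hoffman's bound [7] in the following form (see [15, Theorem 10.5] and Cramer's rule). For a consistent rational system of linear inequalities, the distance from a point to the solution set is at most its largest violation times $2^{\mathrm{poly}(\text{length of the system})}$.

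**Lemma 2.2.** *For each fixed $\delta>0$ there is a polynomial $\pi$ such that $\|x_n-x_\infty\|\le\delta\|x_0\|$ whenever $n\ge2^{\pi(L)}$.*

*Proof.* Write $C=\{x:Ex\le0\}$, and let $E_y$ consist of the rows active at $y$. Then $p=\lambda_nE_y^Tv$ for some $v\ge0$. The system
$$Ey'\le0,\quad E_yy'=0,\quad v'\ge0,\quad Ay'+E_y^Tv'=0,\quad Sy'=y'$$
has the zero solution, and all its solutions satisfy $y'\in\Omega$. By (2.2), the pair $(y,v)$ violates it by $O(\|d\|+\|e\|+\|x-St\|)$. Hence
$$\operatorname{dist}(x,\Omega)\le2^{\mathrm{poly}(L)}(\|d\|+\|e\|+\|x-St\|).$$
On the other hand, for $q\in\Omega$,
$$\|G_nx-q\|^2\le\|x-q\|^2-\gamma D-\gamma(1-\gamma)\|x-St\|^2.\tag{2.3}$$
Thus $\operatorname{dist}(x_n,\Omega)$ shrinks by a factor $1-2^{-\mathrm{poly}(L)}$ in each step. Finally, $\|x_j-x_n\|\le2\operatorname{dist}(x_n,\Omega)$ for $j\ge n$. ∎

We also use two standard facts. Projections onto rational polyhedra are computable in polynomial time [12]. Nondeterministic polynomial space equals deterministic polynomial space [14].

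## 3. Threshold Theorems

We begin with the upper bound. For finitely valued random vectors, write $\bar x=\mathbb Ex$, $\operatorname{Cov}(x,z)=\mathbb E\langle x-\bar x,z-\bar z\rangle$ and $\operatorname{Var}x=\operatorname{Cov}(x,x)$. Nonexpansive mappings do not increase the variance, because $2\operatorname{Var}x=\mathbb E\|x-x'\|^2$ for an independent copy $x'$.

**Lemma 3.1.** *Let $K>(1-\kappa^2)^{-1/2}$ and $\Psi(x)=\operatorname{Var}x+(K-1)\mathbb E\|x\|^2$. There is $n_0$, independent of the instance, such that $\Psi(G_nx)\le\Psi(x)$ for all $n\ge n_0$ and all finitely valued random points $x$ of $C$.*

*Proof.* By (2.2) and monotonicity,
$$\begin{aligned}\operatorname{Var}x-\operatorname{Var}t&=\operatorname{Var}(d-e)+2\operatorname{Cov}(By+\nu Bt+m,t)\\&\ge\operatorname{Var}(d-e)+2\operatorname{Cov}(By,e)+2\operatorname{Cov}(m,t)\\&=\mathbb ED-\|\bar d-\bar e\|^2-2\langle B\bar y,\bar e\rangle+2\operatorname{Cov}(m,t).\end{aligned}$$
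Both $\bar t$ and $\bar y$ lie in $C$. Testing the normal vector $m$ against them gives $\operatorname{Cov}(m,t)\ge0$ and $\operatorname{Cov}(m,t)\ge-\langle\bar m,\bar e\rangle$. Therefore
$$\operatorname{Cov}(m,t)\ge-\langle\bar m,\bar e\rangle/(1+\nu).$$
Taking means in (2.2) gives $(1+\nu)B\bar y+\bar m=\bar d-\bar e-\nu B\bar e$. Consequently
$$\begin{aligned}\operatorname{Var}t-\operatorname{Var}x+\mathbb ED&\le\|\bar d-\bar e\|^2+\tfrac2{1+\nu}\langle\bar d-\bar e,\bar e\rangle\\&\le\|\bar d\|^2-\|\bar e\|^2+3\nu(\|\bar d\|^2+\|\bar e\|^2).\end{aligned}$$

The quadratic form in $(d,e)$ in Lemma 2.1 is positive definite. With $\kappa_n=\lambda_nk$, Jensen's inequality and the arithmetic–geometric mean inequality give
$$\mathbb ED\ge\|\bar d\|^2+\|\bar e\|^2-2\kappa_n\|\bar d\|\|\bar e\|\ge\sqrt{1-\kappa_n^2}\,\bigl(\|\bar d\|^2-\|\bar e\|^2\bigr).$$
Since $\kappa_n\to\kappa$ and $\nu_n\to0$, for large $n$ we obtain
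$$\operatorname{Var}t-\operatorname{Var}x\le\Bigl(\frac1{\sqrt{1-\kappa_n^2}}+\frac{3\nu_n}{1-bk}-1\Bigr)\mathbb ED\le(K-1)\mathbb ED.$$
By convexity, $\operatorname{Var}G_nx\le\operatorname{Var}x+\gamma(K-1)\mathbb ED$. Now add $K-1$ times the expectation of (2.3) with $q=0$. ∎

**Theorem 3.1.** *Suppose the parameters are efficient. For every $r>0$ there is an $r$-predictor with running time $2^{\mathrm{poly}(L)}$ and output of polynomial length. For every $r>\theta$ there is an $r$-predictor working in polynomial space.*

*Proof.* By scaling, assume $1/2\le\|x_0\|\le1$. Fix a small constant $\delta>0$ and take $N=2^{\mathrm{poly}(L)}$ from Lemma 2.2. Extend $G_n$ to the whole space by composing it with $P_C$. Lemma 3.1 remains true for this extension.

The mappings $G_n$ have a common Lipschitz constant $\Lambda$. By Banach iteration with rounding, they can be evaluated within $2^{-p}$ in time polynomial in $L$, $p$, $\log(n+2)$ and the length of the argument.

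*Step 1. Exponential time suffices.* Carry out $N$ steps with $O(N)+\mathrm{poly}(L)$ binary digits. This gives $x_N$ within $\delta$. Round the result and multiply it by a fixed rational approximation of $\Pi$.

*Step 2. A set containing an approximation of $x_N$ is decidable in polynomial space.* Take a grid of mesh $2^{-\mathrm{poly}(L)}$ for which rounding moves a point by at most $\delta/((1+\Lambda)N)$. Fix a polynomial-time test on triples $(n,z,z')$ that accepts if $\|z'-G_nz\|\le\delta/N$ and rejects if $\|z'-G_nz\|>2\delta/N$.

A *chain* is a sequence $z_0,\dots,z_N$ of grid points of norm at most $2$ such that $z_0$ is the rounding of $x_0$ and every triple $(n,z_n,z_{n+1})$ is accepted. The rounded true orbit is a chain. Let $U$ be the set of endpoints of chains. A chain can be guessed one point at a time, so membership in $U$ is decidable in polynomial space.

*Step 3. The set $U$ lies in a small ball.* Let $r>\theta$. Choose $K>(1-\kappa^2)^{-1/2}$ with $1-1/K<r^2$, and assume $N\ge n_0$.

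The center of the smallest ball containing $U$ is a convex combination of points of $U$ on its boundary. So its squared radius equals $\operatorname{Var}z_N$ for some random chain. Up to time $n_0$, all chains stay within $O(\delta)$ of the true orbit. Thus
$$\Psi(z_{n_0})\le(K-1)\|x_0\|^2+O(\delta).$$
By Lemma 3.1, each later step increases $\Psi$ by at most $O(\delta/N)$. Since $\Psi(z_N)\ge K\operatorname{Var}z_N$, the squared radius is at most $(1-1/K)\|x_0\|^2+O(\delta)$.

*Step 4. The predictor.* By enumeration, find a grid point of norm at most $3$ whose largest distance to a point of $U$ is minimal. This takes polynomial space. The point found is within $\sqrt{1-1/K}\,\|x_0\|+O(\sqrt\delta)$ of $x_\infty$. Multiply it by a rational number within $\delta\Pi$ of $\Pi$. For small $\delta$ this is an $r$-predictor. ∎

The matching construction needs two lemmas. The first runs a computation by Euler steps of unknown lengths. It adapts [2, 10, 16].

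**Lemma 3.2.** *Let $\chi:\{0,1\}^*\to\{1,\dots,M\}$ be computable in time $2^{O(|\omega|+1)}$ on the word $\omega$. There are a rational matrix $W$, with $\|W\|\le1$ and at least $M$ rows, and a constant $C_0$ with the following property.*

*Fix $\eta_-\in(0,1/2]$ and $n_0$. From $\omega$ one can compute in polynomial time a rational matrix $V$ and a rational vector $Z_0$, of norm at most $C_0$ and length $O(|\omega|+1)$, such that every sequence*
$$Z_{n+1}=Z_n+\eta_nV(WZ_n)_+,\qquad\eta_n\in[\eta_-,1/2],$$
*satisfies:*

(a) *for $j\le M$, $(WZ_n)_j\le0$ whenever $j\ne\chi(\omega)$ or $n<n_0$;*

(b) *$(WZ_{n_1})_{\chi(\omega)}\ge1/C_0$ for some $n_1\le2^{O(|\omega|+1)}$.*

*Proof.* Take a two-stack machine that starts in a nonhalting state and reaches the halting state $\chi(\omega)\in\{1,\dots,M\}$ within $J=2^{O(|\omega|+1)}$ steps. Code states by coordinate vectors. Code a stack $b_1b_2\dots$, top first, by $\sum(2b_j+1)4^{-j}$. Configurations are then points of a unit cube.

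For each nonhalting state, the transition is affine on every box $\{\text{state}\}\times I\times I'$, where $I,I'$ are among $\{0\}$, $[1/4,1/2]$, $[3/4,1]$. For each halting state, take the box of points whose state part is within $1/4$ of that state in the maximum norm. Map this whole box to that state with empty stacks. These finitely many boxes are disjoint.

Let $\operatorname{sat}v=v_+-(v-1)_+$. The affine maps $\mathcal F_{\mathcal B}$ on the boxes $\mathcal B$ extend to a Lipschitz self-map of the cube, defined coordinatewise by
$$\mathcal F=\operatorname{sat}\max_{\mathcal B}\bigl(\mathcal F_{\mathcal B}-C_1\operatorname{dist}_{\ell^1}(\cdot,\mathcal B)\bigr),$$
where $C_1$ is a large integer. So $\mathcal F$ is computed by a fixed circuit with gates $o_l=\operatorname{sat}a_l$, where $a_l$ is a rational affine function of the input and the earlier gates.

Put $\Xi(v,c)=(v-c)_+-(-v-c)_+$. For $|v|\le1$ this is $v$ times a factor in $[0,2]$. The factor is $0$ if $c\ge1$, and at least $1$ if $c\le0$. With $\Xi$ acting coordinatewise, consider the vector field
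$$\begin{gathered}\dot X=-\varphi Y,\qquad\dot Y=\varphi X,\qquad\dot o_l=\operatorname{sat}a_l(\xi,o_1,\dots,o_{l-1})-o_l,\\ \dot\xi=\Xi(\tilde\xi-\xi,\,1+4X),\qquad\dot{\tilde\xi}=\Xi(o_{\rm out}-\tilde\xi,\,1-4X),\end{gathered}$$
where $0<\varphi\le1$ and $o_{\rm out}$ is the vector of output gates. Start with $(X,Y)=(0,-1)$, with $o=0$, and with $\xi=\tilde\xi$ equal to the initial configuration.

After adding a coordinate that is constantly $1$, the field has the form $V(WZ)_+$. Here $W$ is fixed, $\|W\|\le1$, and $V$ is bounded independently of $\varphi$. We add, as the first $M$ rows of $W$, small positive multiples of the forms $\xi_j-1/2$ belonging to the halting states.

Under the Euler steps, $\xi,\tilde\xi,o$ stay in their unit cubes. The modulus of $X+iY$ stays at least $1$, and its argument increases by an amount in $[\eta_-\varphi/2,\varphi/2]$ per step.

While $X\ge0$, the register $\xi$ is frozen. The gate errors then contract by the factor $1-\eta_-/2$ in a maximum norm with suitable geometrically decreasing weights. After a quarter revolution they are $O(e^{-c/\varphi})$ for a constant $c>0$. During the next sixth of a revolution $X\ge1/2$, so $\tilde\xi$ comes within $O(e^{-c/\varphi})$ of $\mathcal F(\xi)$. It stays that close until $X$ changes sign.

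While $X\le0$, the register $\tilde\xi$ is frozen. Each coordinate of $\xi$ moves monotonically towards it and ends within $O(e^{-c/\varphi})$ of it.

Thus each revolution applies $\mathcal F$ with error $O(e^{-c/\varphi})$. Take $1/\varphi$ to be a large constant multiple of $J$. The accumulated error is then at most $1/4$ until the machine halts. Afterwards $\xi$ stays in the correct halting box, because $\mathcal F$ is constant there. We may also assume that the first half revolution lasts at least $n_0$ steps. This proves (a), and it proves (b) with $n_1=O(J^2)$. ∎

The second lemma transfers the fraction of energy permitted by Lemma 3.1 into a single coordinate. We write $\mathbf 1$ for a vector of ones.

**Lemma 3.3.** *Let $c\in(0,1)$ be rational, and put*
$$\kappa_1=\frac{2c}{1+c^2},\qquad\theta_1=\sqrt{\frac{2c^2}{1+c^2}}=\sqrt{1-\sqrt{1-\kappa_1^2}}.$$
*Let $0<\delta<\theta_1$. There are $T>0$, an integer $N$, a rational $N\times N$ matrix $K$ with $K+K^T=(1+c^2)\mathbf 1\mathbf 1^T$, and a rational vector $P_0$ with $\|P_0\|\le1$, such that the solution of*
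$$\dot P=-KP+c\min\{(\kappa_1q)_+,s\}\mathbf 1,\qquad\dot s=(\kappa_1q-s)_+,\qquad q=\langle\mathbf 1,P\rangle,\tag{3.1}$$
*starting at $(P_0,\delta)$ satisfies $\|P(T)\|+|s(T)-\theta_1|\le\delta$.*

*Proof.* Put $g=(1-c^2)/(1+c^2)=(\kappa_1-c)/c$ and $s_*(t)=\delta e^{gt}$. Define $T$ by $s_*(T)=\theta_1$. Let $q_*=s_*/c$ on $[0,T]$ and $q_*=0$ afterwards. On $[0,T]$,
$$\min\{\kappa_1q_*,s_*\}=cq_*,\qquad\dot s_*=(\kappa_1q_*-s_*)_+.$$
Moreover $(1-c^2)\int_0^\infty q_*^2=1-e^{-2gT}<1$.

The Laguerre functions $L_j(t)e^{-t/2}$, $j\ge0$, form an orthonormal basis of $L^2(0,\infty)$. They satisfy $L_j(0)=1$ and $L_j'=-\sum_{l<j}L_l$. On the span of the first $N$ of them, differentiation therefore has a rational matrix $-K_0$ with $K_0+K_0^T=\mathbf 1\mathbf 1^T$. Put
$$K=(1-c^2)K_0+c^2\mathbf 1\mathbf 1^T,\qquad\hat P(t)=e^{-(1-c^2)tK_0}P_0,\qquad\hat q=\langle\mathbf 1,\hat P\rangle.$$
Then $\hat q(t)$ is the function with coefficient vector $P_0$, evaluated at $(1-c^2)t$. Also
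$$\dot{\hat P}=-K\hat P+c^2\hat q\,\mathbf 1,\qquad\|\hat P(t)\|^2=(1-c^2)\int_t^\infty\hat q^2.$$
By completeness, we can choose $N$ and a rational $P_0$ that make $\|\hat q-q_*\|_{L^2}$ arbitrarily small. Then $\|P_0\|\le1$ and $\hat P(T)$ is arbitrarily small.

Put $E=\|P-\hat P\|^2+(s-s_*)^2$, and let $a_1=|q-\hat q|$, $a_2=|s-s_*|$, $a_3=|\hat q-q_*|$. On $[0,T]$,
$$\dot E\le-(1+c^2)a_1^2+2ca_1(\kappa_1a_1+a_2+2a_3)+2a_2(a_1+a_2+a_3).$$
Since $1+c^2-2c\kappa_1=(1+c^2)(1-\kappa_1^2)>0$, this gives $\dot E\le C_c(E+a_3^2)$, where $C_c$ depends only on $c$. As $E(0)=0$ and $T$ does not depend on $N$, Gronwall's inequality makes $E(T)$ arbitrarily small. ∎

**Theorem 3.2.** *Let $\chi:\{0,1\}^*\to\{1,\dots,M\}$ be computable in time $2^{O(|\omega|+1)}$, and let $\delta_0>0$. There are a fixed Euclidean space, with distinct coordinate vectors $\mathbf e_1,\dots,\mathbf e_M$, and a polynomial-time map from words $\omega$ to linear instances in that space, of length $O(|\omega|+1)$, such that*
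$$\|x_0\|\le1+\delta_0,\qquad\|u/\Pi-\theta\mathbf e_{\chi(\omega)}\|\le\delta_0.$$

**Remark 3.1.** The parameters need not be efficient here. The instance works as follows. A *computer* evaluates $\chi(\omega)$ while shrinking geometrically, so its answer may be doubly exponentially small. An *amplifier* raises the answer to a small but fixed size. This signal then blocks all but one of the $M$ channels of a *pump*, which follows (3.1) in the open channel.

*Proof of Theorem 3.2.* Put $i=\chi(\omega)$. There are five steps.

*Step 1. The instance.* Fix a small rational $\delta>0$. Fix a rational $c$ with $\kappa_1<\kappa$ and $\theta-\theta_1\le\delta$. Take $T,N,K,P_0$ from Lemma 3.3 and $W,C_0$ from Lemma 3.2. Put $\kappa_0=\kappa/8$ and $\kappa_2=(1+\kappa/4)\kappa_0$.

We shall choose, in this order, small rational constants $\eta$ and $T_0$, a large integer $\Gamma$, and a large integer $C_2$. None of them depends on $\omega$. The data $V,Z_0$ come from Lemma 3.2, with the constants $\eta_-$ and $n_0$ found in Steps 2 and 3. Put
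$$\varepsilon=2^{-C_2(|\omega|+1)},\qquad\rho=\varepsilon^2.$$
Below, $o(1)$ denotes a quantity that tends to zero as $C_2\to\infty$, uniformly in $\omega$.

The cone $C$ is a product and $A$ is block diagonal, with the following blocks.

- *Supply.* One coordinate $a_0\ge0$, with $A=0$.

- *Computer.* Vectors $(z,g)$ with $g\ge0$, and $\lambda A(z,g)=\frac\kappa4(z,\,g-Wz)$.

- *Amplifiers.* For each $j\le M$, coordinates $(v_j,p_j^+,p_j^-,\zeta_j)$ with $p_j^\pm\ge0$. Omitting $j$,
$$\lambda A(v,p^+,p^-,\zeta)=\bigl(\kappa_0(p^+-p^-),\ \tfrac\kappa2p^++\kappa_0(\zeta-v),\ \tfrac\kappa2p^-+\kappa_0(\zeta+v),\ -\kappa_0(p^++p^-)\bigr).$$

- *Pump.* Coordinates $P\in\mathbb R^N$, $Q,R\in\mathbb R$ and $h,s,w\in\mathbb R^M$, subject to
$$0\le h_j\le\varepsilon^3s_j,\qquad\varepsilon R=\textstyle\sum_jh_j.\tag{3.2}$$
The components of $\lambda A$ are
$$\begin{gathered}P:\ \rho Q\mathbf 1,\qquad Q:\ \kappa_1R-\rho\langle\mathbf 1,P\rangle,\qquad R:\ -\kappa_1Q,\\ h_j:\ \varepsilon\Gamma\textstyle\sum_{l\ne j}w_l,\qquad w_j:\ -\varepsilon\Gamma\sum_{l\ne j}h_l,\qquad s:\ 0.\end{gathered}$$

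Every block is monotone, and the pump is skew-symmetric. For large $C_2$ we have $\|\lambda A\|\le\kappa$, that is, $\|A\|\le k$.

The mapping $S$ makes the following simultaneous substitutions:
$$\begin{gathered}a_0\leftarrow(1-\rho^2)a_0,\qquad z\leftarrow\eta Vg,\qquad g\leftarrow0,\qquad\zeta_j\leftarrow\eta\rho a_0,\qquad p_j^\pm\leftarrow\kappa_2\eta\rho a_0,\\ v_j\leftarrow(1-\tfrac12\kappa_0^2)v_j+\tfrac12\kappa_0(p_j^+-p_j^-)+\eta g_j,\qquad w_j\leftarrow(1-\rho^2)w_j+\eta\rho v_j,\end{gathered}\tag{3.3}$$
$$P\leftarrow(I-\rho^2K-\rho^3I)P+\rho(Q+cR)\mathbf 1,\qquad Q,R,h\leftarrow0,\qquad s\leftarrow s.\tag{3.4}$$
Clearly $S(C)\subset C$.

In (3.3), the coefficients of $(v_j,p_j^+,p_j^-)$ in the new $v_j$ have squared norm at most $1-\kappa_0^2/4$. The new $w_j$ has square at most $w_j^2+\eta^2v_j^2$. The new $a_0,\zeta,p^\pm$ together have squared norm at most $(1-\rho^2+3M\eta^2\rho^2)a_0^2$. Hence (3.3) is nonexpansive for a small constant $\eta$.

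The matrix sending $(P,Q,R)$ to the new $P$, multiplied by its transpose, equals $(1-2\rho^3)I+O(\rho^4)$. So (3.4) is nonexpansive for large $C_2$. The two groups involve disjoint coordinates, and therefore $\|S\|\le1$.

Let $x_0$ have $a_0=\delta$, $z=\delta Z_0$, $P=P_0$, $s=\delta\mathbf 1$, and all other coordinates zero. Then $\|x_n\|\le\|x_0\|\le1+O(\delta)\le2$. By (2.1), every $x_n$ satisfies
$$g=0,\qquad Q=R=0,\qquad h=0,\qquad p_j^\pm=\kappa_2\zeta_j.$$

Let $\mathbf e_j$ be the coordinate vector of $s_j$. Put $\ell=\ell_n=\lambda_n/\lambda$ and $E_n=\rho^2\sum_{l<n}\gamma_l$. Let $n_T$ be the first index with $E_n\ge T$, so that $n_T=O(\rho^{-2})$. In one-step formulas, plain letters denote coordinates of $x_n$, while $y_v$, $t_v$ and so on denote those of $y_n$ and $t_n$.

*Step 2. The computer signals only in channel $i$.* Put $l=\lambda_nk/4\le1/4$. Solving the implicit equations gives
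$$y_z=c_1z,\qquad t_z=c_2z,\qquad y_g=c_3(Wz)_+,\qquad t_g=c_4(Wz)_+,$$
where
$$c_1=\frac{1-\mu l}{1+\nu l},\quad c_2=\frac{1-lc_1}{1+\nu l},\quad c_3=\frac{l(\mu+\nu c_1)}{1+\nu l},\quad c_4=\frac{l(c_1+\nu c_2-c_3)}{1+\nu l}\in[l/3,2l].$$
Hence $z_n=\delta\prod_{j<n}(1-\gamma_j)\,Z_n$, where $Z_n$ obeys the recursion of Lemma 3.2 with $\eta_n=\eta c_4\gamma_n/(1-\gamma_n)$. For small $\eta$, these numbers lie in a fixed interval $[\eta_-,1/2]$.

Therefore, for $j\le M$, we have $t_{g_j}=0$ if $j\ne i$ or $n<n_0$. At some step $n_1$ with $n_0\le n_1\le2^{O(|\omega|+1)}$, the value $t_{g_i}$ is at least a positive constant times $(1-\tau)^{n_1}$.

*Step 3. The signal is amplified.* Consider one amplifier. Put
$$\Delta_y=\tfrac12(y_{p^+}-y_{p^-}),\qquad\Delta_t=\tfrac12(t_{p^+}-t_{p^-}),\qquad v'=(1-\tfrac12\kappa_0^2)t_v+\kappa_0\Delta_t.$$
The next value of $v$ is $(1-\gamma)v+\gamma v'+\gamma\eta t_{g_j}$.

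If $v=0$, then $t_v=v'=0$. This follows from uniqueness and the symmetry that exchanges $p^\pm$ and changes the sign of $v$.

For all $v\ge0$, the defining equations give
$$\begin{aligned}y_v&=v-2\ell\nu\kappa_0\Delta_y,&|\Delta_y|&\le\ell\kappa_0(v+\nu|y_v|),\\ t_v&=v-2\ell\kappa_0(\Delta_y+\nu\Delta_t),&|\Delta_t|&\le\ell\kappa_0(|y_v|+\nu|t_v|)+\tfrac12\ell\kappa|\Delta_y|.\end{aligned}$$
Recall that $\ell\to1$, $\nu\to0$ and $\kappa_0<1/8$. So, for $n\ge n_0$ with $n_0$ a sufficiently large constant, $|\Delta_y|,|\Delta_t|\le2\kappa_0v$ and $|t_v-v|\le5\kappa_0^2v$. Hence
$$t_v\ge v/2,\qquad v'\ge v/2.\tag{3.5}$$

Now suppose that $\zeta>0$ and $0\le v\le\kappa_0\zeta$. We solve the equations with $y_{p^\pm}=0$ and with $t_{p^\pm}$ unconstrained, and then check the signs. The solution is linear in $(v,\zeta)$, with coefficients continuous in $(\ell,\nu)$. At $(\ell,\nu)=(1,0)$, the $p^\pm$-coordinates of the point that is projected to give $y$ are
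$$\kappa_0\bigl[\bigl((1+\tfrac\kappa4)(1-\tfrac\kappa2)-1\bigr)\zeta\pm v\bigr]\le-\kappa_0^2\zeta,$$
while
$$t_{p^\pm}=\kappa_0\bigl[(\tfrac\kappa4-2\kappa_0\kappa_2)\zeta\pm v\bigr]\ge\tfrac12\kappa_0^2\zeta.$$
After enlarging $n_0$, these signs persist, so we have found the actual $y$ and $t$. For them,
$$\Delta_t=\frac{\ell(1+\nu)\kappa_0v}{1+\ell\nu\kappa/2+2\ell^2\nu^2\kappa_0^2},\qquad t_v=v-2\ell\nu\kappa_0\Delta_t.$$
Thus $v'$ is $v$ times a factor that tends to $1+\kappa_0^2/2$. Enlarging $n_0$ once more, we obtain
$$v'\ge(1+\kappa_0^2/4)v\qquad\text{if }0\le v\le\kappa_0\zeta.\tag{3.6}$$

For $1\le n\le n_T$ we have $a_0\ge\delta e^{-2(T+1)}$. Hence $\kappa_0\zeta\ge c_5\rho$, where $c_5\in(0,1)$ is independent of $T_0$, $\Gamma$ and $C_2$.

Combine this with Step 2. For $j\ne i$, the coordinate $v_j$ is always zero. The coordinate $v_i$ is always nonnegative. After step $n_1$ it grows by a factor of at least $1+\sigma\kappa_0^2/4$ per step until it exceeds $c_5\rho$. By (3.5) and (3.6), it then stays at least $c_5\rho/2$. So there is $n_2=O(n_1+1)$ such that
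$$t_{v_i}\ge c_5\rho/4\quad(n_2\le n\le n_T),\qquad E_{n_2}=o(1).\tag{3.7}$$

*Step 4. One step of the pump.* Since $y_h,t_h\ge0$, we have $y_w\ge w$ and $t_w\ge w$. By Step 3 and induction, $w\ge0$ at all times.

Consequently, the $(R,h,s)$-part of each of $y$ and $t$ is the projection onto the cone (3.2) of a point $(\rho\psi,-\varepsilon F,s)$ with $F\ge0$. For $y$ we have $\rho\psi=\ell\nu\kappa_1y_Q$. For $t$ we have
$$\rho\psi=\ell\kappa_1(y_Q+\nu t_Q),\qquad F_j=\ell\Gamma\sum_{l\ne j}(y_{w_l}+\nu t_{w_l}).$$

Write this projection as $(\rho\sum_j\xi_j,\ \varepsilon^3\xi,\ s+\rho^2m)$. Then $m_j=\rho^{-2}(\xi_j-s_j)_+$, and $\xi\ge0$ minimizes
$$\Bigl(\sum_j\xi_j-\psi\Bigr)^2+2\langle F,\xi\rangle+\rho\|\xi\|^2+\rho^{-2}\sum_j(\xi_j-s_j)_+^2.$$
The optimality conditions are
$$\sum_l\xi_l+F_j+\rho\xi_j+m_j\ge\psi,\quad\text{with equality if }\xi_j>0.$$
They imply
$$0\le\sum_l\xi_l\le\psi_+,\qquad0\le m_j\le\psi_+,\qquad\xi_j=m_j=0\ \text{ if }F_j\ge\psi.\tag{3.8}$$
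If $F_j\ge\psi$ for all $j\ne i$, they reduce to $(1+\rho)\xi_i+m_i=(\psi-F_i)_+$. Since $0\le s_i\le2$, this gives
$$\xi_i=\min\{(\psi-F_i)_+,s_i\}+O(\rho),\qquad m_i=(\psi-F_i-s_i)_++O(\rho).\tag{3.9}$$

The equations for $P$ and $Q$ are
$$\begin{aligned}y_P&=P-\ell\nu\rho y_Q\mathbf 1,&y_Q&=\ell\rho\langle\mathbf 1,\mu P+\nu y_P\rangle-\ell\nu\kappa_1y_R,\\ t_P&=P-\ell\rho(y_Q+\nu t_Q)\mathbf 1,&t_Q&=\ell\rho\langle\mathbf 1,y_P+\nu t_P\rangle-\ell\kappa_1(y_R+\nu t_R).\end{aligned}$$
By Lemma 2.1, $y$ and $t$ are bounded. By (3.8),
$$0\le y_R\le\ell\nu\kappa_1|y_Q|,\qquad0\le t_R\le\ell\kappa_1|y_Q+\nu t_Q|.$$
Since $\ell\kappa_1\le bk<1$, it follows that $y_Q,t_Q,t_R=O(\rho)$ and $y_R=O(\nu\rho)$. By (3.2), we then have
$$0\le t_w-w=O(\nu\rho^2),\qquad0\le y_w-w=O(\nu\rho^2).\tag{3.10}$$

Put $q=\langle\mathbf 1,P\rangle$ and $\epsilon_n=|\ell_n-1|+\nu_n+\rho$. The equations now give
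$$y_Q,\ t_Q=\rho(q+O(\epsilon_n)),\qquad t_P=P-\rho^2(q+O(\epsilon_n))\mathbf 1.$$
From here on $\psi,F,\xi,m$ refer to $t$. We have $\psi=\kappa_1q+O(\epsilon_n)$, and (3.4) yields
$$P_{n+1}=P_n+\gamma_n\rho^2\Bigl(-KP_n+c\sum_j\xi_j\,\mathbf 1+O(\epsilon_n)\Bigr),\qquad s_{n+1}=s_n+\gamma_n\rho^2m.\tag{3.11}$$
The implied constants do not depend on $n$, $\omega$ or $C_2$. By Cesàro's theorem,
$$\rho^2\sum_{n<n_T}\epsilon_n=o(1).\tag{3.12}$$

*Step 5. The limit is close to $\theta\mathbf e_i$.* For $j\ne i$ we have $t_{v_j}=0$. So (3.10) and (3.12) give $w_j=o(1)$ up to time $n_T$, and hence $F_i=o(1)$.

By (3.7), from step $n_2$ on, the next value of $w_i$ is at least $(1-\gamma\rho^2)w_i+\gamma\rho^2\eta c_5/4$. For large $C_2$ it follows that
$$w_i\ge c_6:=\tfrac14\eta c_5(1-e^{-T_0/2})\qquad\text{when }T_0\le E_n\le T.$$
Choose $\Gamma$ with $\Gamma c_6\ge2\sqrt N+1$. In this range of $n$ we have $n\ge T_0/\rho^2$, so $\epsilon_n=o(1)$. Since $|q|\le2\sqrt N$, we get $F_j\ge\psi$ for all $j\ne i$.

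By (3.8), (3.9) and (3.11), the coordinates $s_j$ with $j\ne i$ do not move in this range. The pair $(P,s_i)$ takes Euler steps of length $\gamma_n\rho^2$ for (3.1), with an error $o(1)$ in the vector field.

While $E_n<T_0$, (3.8) bounds both the error in the vector field and the speeds $m_j$ by $C_3+O(\epsilon_n)$, where $C_3$ depends only on $N$. The field (3.1) is globally Lipschitz. By (3.12) and the discrete Gronwall inequality, at step $n_T$ the pair $(P,s_i)$ is within $C_4T_0+o(1)$ of the solution of (3.1) at time $T$. The other $s_j$ are within $C_4T_0+o(1)$ of $\delta$. The constant $C_4$ does not depend on $T_0$ or $\Gamma$. We fix $T_0<T$ with $C_4T_0\le\delta$.

It remains to bound the coordinates in (3.3). Lemma 2.1 with $q=0$ applies separately to the supply, the computer and each amplifier. Together with (3.10) and the nonexpansiveness of (3.3), it shows that the joint norm of these coordinates grows by at most $O(\nu_n\rho^2)$ per step. At step $n_T$ it is therefore at most $(1+C_0)\delta+o(1)$.

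Altogether, for large $C_2$,
$$\|x_{n_T}-\theta\mathbf e_i\|=O(\delta),$$
with a constant depending only on $M$ and $C_0$. The point $\theta\mathbf e_i$ lies in $C$, is annihilated by $A$ and is fixed by $S$. So it belongs to $\Omega$, and the same bound holds for $x_\infty=u/\Pi$.

Now take $\delta$ small. The dimension and the number of inequalities are fixed, and every entry has $O(|\omega|+1)$ bits. ∎

## 4. Applications

We first turn a predictor into a procedure that names a wrong answer. Let $0<r<\theta$. Choose $M=2^p$ and $\delta_0>0$ such that
$$r(1+\delta_0)+\delta_0<\theta\sqrt{1-1/M}.$$
Define $\chi(\omega)$ as follows. Read a prefix of $\omega$ as a self-delimiting code of a one-tape Turing machine, and run that machine on $\omega$ for $2^{|\omega|}$ steps. Return its output if this is in $\{1,\dots,M\}$, and return $1$ in all other cases. Theorem 3.2 applies to $\chi$.

Run an $r$-predictor on the instance belonging to $\omega$. Let $j(\omega)$ be the first index minimizing $\langle\hat u,\mathbf e_j\rangle$. Then
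$$j(\omega)\ne\chi(\omega).\tag{4.1}$$
Indeed, suppose the minimum is attained at $i=\chi(\omega)$ and equals $\Pi\theta s$. Then
$$\|\hat u/\Pi-\theta\mathbf e_i\|^2\ge\theta^2\bigl((1-s)^2+(M-1)s_+^2\bigr)\ge\theta^2(1-1/M),$$
which contradicts the choice of $M$ and $\delta_0$.

**Theorem 4.1.** *Under the standing assumptions, let $0<r<\theta$. There are a dimension and a constant $c>0$ such that no $r$-predictor for the linear instances of that dimension runs in time $O(2^{cL})$.*

*Proof.* The instances above have a fixed dimension and length $O(|\omega|+1)$. If $c$ is small, such a predictor lets a one-tape machine compute $j(\omega)$ in fewer than $2^{|\omega|}$ steps for all long $\omega$. Let $\omega$ be a long word beginning with the code of this machine. Then $\chi(\omega)=j(\omega)$, contrary to (4.1). ∎

**Theorem 4.2.** *Under the standing assumptions, let $0<r<\theta$. If some $r$-predictor works in polynomial space, then* PSPACE = EXP. *The converse holds when the parameters are efficient.*

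*Proof.* Fix a one-tape machine running in exponential time, and an input for it. Let $\phi:\{0,1\}^m\to\{0,1\}$ list the bits of its computation table, where $m$ is polynomial in the input length.

A *$j$-excluder* is a function that assigns to every $j$-tuple $X$ of addresses a $j$-bit word different from $\phi(X)$. The value of $\phi$ on a $p$-tuple is computable in exponential time. After padding, it is therefore a value of $\chi$. So (4.1) gives a $p$-excluder computable in polynomial space.

We next use the argument of Amir, Beigel and Gasarch [1] to compute $\phi$ in polynomial space from advice of polynomial length. Let $\mathcal E$ be a $j$-excluder with $j\ge2$. Say that a $(j-1)$-tuple $Y$ *decides* an address $X$ if the first $j-1$ bits of $\mathcal E(Y,X)$ equal $\phi(Y)$. In that case $\phi(X)$ is the negation of the last bit.

As long as undecided addresses remain and some $Y$ decides at least a fraction $2^{1-j}$ of them, add $(Y,\phi(Y))$ to the advice. This stops after $O(m)$ rounds. If every address is decided, we can compute $\phi$. Otherwise, for each $Y$, a most frequent prefix of length $j-1$ of $\mathcal E(Y,X)$ over the undecided $X$ differs from $\phi(Y)$. This gives a $(j-1)$-excluder, computable in polynomial space from the advice. A $1$-excluder determines $\phi$, and $p$ is a constant, so the claim follows.

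Finally we remove the advice, as in Karp and Lipton [8]. Enumerate all advice strings. For each, check in polynomial space whether the resulting table has the correct first row and obeys the local transition rule. Some string passes the check, and any table that passes is the true one. Hence EXP ⊂ PSPACE.

Conversely, suppose PSPACE = EXP and the parameters are efficient. Then each output bit of the exponential-time predictor in Theorem 3.1 can be computed in polynomial space. ∎

Theorems 3.1, 4.1 and 4.2 together prove Theorem 1.2. Since $\theta\to1$ as $\lambda k\to1$, the trivial predictor cannot be improved efficiently over the whole parameter range of Theorem 1.1.

**Theorem 4.3.** *Let $k=1$ and $0<r<1$. There is a constant step size $\lambda\in(0,1)$ such that, for every rational $\alpha\in[0,1)$ and all sequences satisfying (i)–(iii), the scheme (1.1) with $f=\alpha I$ has no $r$-predictor running in time $2^{o(L)}$.*

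*Proof.* Choose a rational $\lambda<1$ with $\theta>r$ and apply Theorem 4.1. ∎

**Remark 4.1.** The choice $\alpha_n=0$, $\mu_n=1$ is the method of Nadezhkina and Takahashi [13]. The second scheme of Ceng and Yao [3, Theorem 3.2] has $f=I$ and no summability condition. It is (2.1) with $\gamma_n=\alpha_n+\beta_n$. For step sizes tending to a rational limit, our results therefore hold for both methods, with $\Pi=1$. In particular, the formula $u=\lim P_\Omega x_n$ proved for them cannot be replaced by one that can be evaluated in subexponential time.

**Remark 4.2.** The boundary value $r=\theta$ is not decided here. The upper bound uses the linearity of $A$, in the application of Jensen's inequality in Lemma 3.1. The lower bound uses a mapping $S\ne I$, and we make no claim of sharpness for the extragradient method without a fixed point step. For the complexity classes and standard simulations used above, see [9].
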